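\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\Ma}{\mathbf{M}_{\alpha}}
\newcommand{\Ta}{\mathbf{T}_{\alpha}}
\newcommand{\Ea}{\mathbf{E}_{\alpha}}
\newcommand{\HH}{\mathcal{H}^{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spt}{spt}

\begin{document}
\title{On the Geometry of Ramified Optimal Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{ramified transportation, allocation problem, assignment map, doubling measure, John domain, quasi-arc}

\begin{abstract}
This paper gives a quantitative form of the theorem of Xia and Xu that a ramified optimal allocation is induced by an assignment map and splits into disjoint transport paths. We allow any closed set of factories and any demand measure of finite cost. If the demand is doubling with exponent $D<2/(1-\alpha)$, where $\alpha$ is the cost exponent, then the route to each household is at most a constant times longer than the distance to the nearest factory, and two routes that have parted stay a definite distance apart. The constant does not depend on the factories or on the number of households. The threshold $2/(1-\alpha)$ is sharp. It is twice the classical irrigability threshold, and it covers planar lattices of households for every $\alpha\in(0,1)$. When the demand fills the domain and the factories are finitely many, the assignment map divides the domain into John domains. In the plane these are separated by a finite graph whose edges satisfy Ahlfors' quasicircle condition with a uniform constant.
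\end{abstract}

\maketitle

\section{Introduction}

A basic question about a spatial economy is which factory should serve which household. If production is unconstrained and the cost of transport is proportional to quantity, every household goes to its nearest factory, and the market areas are Voronoi cells. Economies of scale change the answer. In ramified transportation, moving a quantity $w$ over a unit distance costs $w^{\alpha}$ with $\alpha<1$, so a distant factory may be cheaper because its goods already pass nearby. The model goes back to Gilbert \cite{gilbert}. Its continuous versions are due to Xia \cite{xia} and to Maddalena, Solimini and Morel \cite{msm}; see the book of Bernot, Caselles and Morel \cite{bcm}.

Xia and Xu \cite{xx} introduced the corresponding allocation problem for finitely many factories and households. Their main result \cite[Theorem 1]{xx} says that every optimal plan comes from an assignment map, and that the optimal path is a disjoint union of one tree for each factory. It does not say how far apart the trees are or what the market areas look like. Their marginal analysis bounds the distance to the assigned factory by a multiple of the distance to the nearest one, but the multiple blows up as individual demands become small. They close by proposing the case of a general demand measure, and suggest that Lebesgue measure may lead to a partition of the domain itself.

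The closest later work is that of Pegon and Petrache \cite{pp}. For finitely many factories and general demand, they showed that the networks of different factories overlap in zero length. For $m$-Ahlfors regular demand in $\mathbb{R}^m$ and $\alpha>1-1/m$, they proved a uniform H\"older estimate for the landscape function, and derived uniform size bounds for the cells when the locations of the factories are also optimized. They identify the unknown regularity of the interfaces as the main difficulty of the subject. These interfaces are expected to be fractal, in line with a conjecture of Morel recorded by Pegon, Santambrogio and Xia \cite{psx}. For a single source, the landscape function and the decay of mass along a branch were studied by Santambrogio \cite{san} and by Brancolini and Solimini \cite{bs1,bs2}. Those estimates require the dimension of the demand to be less than $1/(1-\alpha)$, the irrigability threshold studied by Devillanova and Solimini \cite{ds}.

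In this paper, we show that the partition of households and paths is uniformly nondegenerate at every scale. Suppose that the demand $\bb$ satisfies $\bb(B(y,R))\le A(R/r)^{D}\,\bb(B(y,r))$ for $y$ in its support and $r\le R$, and that
\[
D(1-\alpha)<2 .
\]
Let $F$ be the set of factories and let $\gamma_y:[0,L_y]\to\mathbb{R}^m$ be the route to household $y$. Our main result, Theorem \ref{main}, gives
\[
L_y\le C\dist(y,F)\qquad\text{and}\qquad
\dist(\gamma_y(t),\gamma_{y'})\ge C^{-1}\min\{t,L_y-t\}
\]
whenever $y'$ is served by another factory, with $C=C(m,\alpha,A,D)$. A similar estimate separates two branches of one tree. The theorem is false as soon as $D(1-\alpha)\ge2$. It is new already in the atomic setting of \cite{xx}: for comparable households on a planar lattice it holds for every $\alpha\in(0,1)$, uniformly in the mesh.

The model is described in Section 2. In Section 3 we extend the equivalence between optimal plans and assignment maps to any closed set of factories and any demand of finite cost. This step rests on the concavity argument of \cite{xx}, which also appears in \cite[Theorem 4.6]{xx2} and in \cite{pp}.

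In Section 4 we study exchanges of flow between two routes. Exchanges of a small amount are a familiar tool \cite{xx,bs2}. We also use amounts large enough to reverse the flow on part of a route, and average over all amounts with a power weight. The exponent $2/(1-\alpha)$ arises as the point where this average changes sign. Section 5 combines the resulting estimates with the doubling condition to prove the main theorem.

Section 6 treats demand that fills the domain, and answers the question of Xia and Xu about a partition of the domain. The assignment map is locally constant away from the factories and a null set, and isolated factories have John domains as cells (Theorem \ref{cells}). In the plane, the interface between finitely many cells is a finite graph built from quasi-arcs (Theorem \ref{plane}).

\section{Allocation Problem with General Demand}

In this section, we fix the model. Throughout, $X\subset\mathbb{R}^m$ is compact and convex with nonempty interior, $\alpha\in(0,1)$, and $B(x,r)$ denotes an open ball. Households are described by a Borel probability measure $\bb$ on $X$, and factories by a nonempty closed set $F\subset X$.

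\subsection{Transport Paths}

We use the formulation by traffic plans \cite{bcm}, with the conventions of \cite[Section 2.1]{pp}. A \emph{route} is a curve $\gamma:[0,L]\to X$ parametrized by arc length, with $0\le L<\infty$. We use the same letter for its image.

\begin{definition}
A transport path is a finite Borel measure $P$ on routes. Its flow through $p\in X$ and its cost are
\[
\theta_P(p)=\int\#\gamma^{-1}(p)\,dP(\gamma),\qquad \Ma(P)=\int\theta_P^{\alpha}\,d\HH,
\]
provided that almost every route lies, up to zero length, in one countably rectifiable set. Otherwise $\Ma(P)=\infty$.
\end{definition}

The cost is countably subadditive, and it does not increase when routes are discarded or shortened. The infimum of the cost over paths whose initial and final points have distributions $\mu$ and $\nu$ is denoted by $d_\alpha(\mu,\nu)$. We need two known facts.

\begin{enumerate}
\item[(K1)] The infimum of $\Ma$, when finite, is attained if the distributions of the two endpoints are prescribed, and also if their joint distribution is prescribed. In the first case, minimizers are carried by injective routes. Moreover, $d_\alpha$ is lower semicontinuous under weak convergence. See \cite[Chapters 3 and 4]{bcm} and \cite[Section 2]{pp}.
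\item[(K2)] Let $T$ be a rectifiable $1$-current in $X$ with finite mass and multiplicity $\vartheta$, whose boundary is a finite measure with Jordan decomposition $\nu^+-\nu^-$. Then there is a transport path from $\nu^-$ to $\nu^+$ of cost at most $\int\vartheta^\alpha d\HH$. This follows from Smirnov's decomposition \cite{smirnov}; see also \cite{pegon}.
\end{enumerate}

\subsection{Allocation Plans and Assignment Maps}

An \emph{allocation path} is a transport path whose routes start in $F$ and whose final points have distribution $\bb$. An \emph{allocation plan} is a measure $\mathbf q$ on $F\times X$ with second marginal $\bb$. Its cost $\Ta(\mathbf q)$ is the least cost of a path whose endpoints have joint distribution $\mathbf q$.

\begin{definition}
An assignment map is a Borel map $S:X\to F$ which is the identity on $F$ and takes countably many values on $X\setminus F$. With $\bb_x$ the restriction of $\bb$ to $S^{-1}(x)\setminus F$, its cost and its plan are
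\[
\Ea(S)=\sum_{x\in F}d_\alpha\big(\bb_x(X)\delta_x,\bb_x\big),\qquad \mathbf q_S=(S,\mathrm{id})_{\#}\bb .
\]
\end{definition}

When $\Ea(S)<\infty$, we write $P_S$ for any allocation path obtained by adding minimizers for the terms of this sum, together with routes of length zero for the households in $F$. A path, plan or map is \emph{optimal} if it minimizes the corresponding cost. We always assume that some allocation path has finite cost. This is automatic if $\bb$ has finite support or if $\alpha>1-1/m$ \cite{xia}. When $F$ and $\spt\bb$ are finite, we recover the problem of \cite{xx}.

\subsection{Doubling Demand}

Write $V(x,r)=\bb(B(x,r))$.

\begin{definition}
The demand $\bb$ is $(A,D)$-doubling, where $A\ge1$ and $D>0$, if
\begin{equation}\label{doubling}
V(y,R)\le A(R/r)^{D}\,V(y,r)\qquad\text{for all }y\in\spt\bb,\quad 0<r\le R .
\end{equation}
\end{definition}

\begin{example}\label{examples}
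A density on $X$ bounded between two positive constants is $(A,m)$-doubling, and a $D$-Ahlfors regular measure is $(A,D)$-doubling, for suitable $A$. Households at the points of $[0,1]^m\cap n^{-1}\mathbb{Z}^m$, with demands within a fixed ratio of each other, form an $(A,m)$-doubling measure with $A$ independent of $n$. Indeed, $V(y,r)$ is then comparable to $\min\{1,r+1/n\}^m$.
\end{example}

\section{Characterizing Optimal Allocation Paths}

In this section, $\bb$ need not be doubling. By (K1), $d_\alpha(\cdot,\bb)$ attains its minimum on the compact set of probability measures on $F$, so optimal allocation paths exist. For the rest of the paper, $P$ denotes any one of them and $\theta=\theta_P$.

The first lemma says that the demand of a household is never split.

\begin{lemma}\label{unique}
There is a Borel family of routes $\gamma_y:[0,L_y]\to X$, with $\gamma_y$ ending at $y$, such that $P=\int\delta_{\gamma_y}\,d\bb(y)$. Almost every $\gamma_y$ is injective and meets $F$ only at its initial point.
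\end{lemma}

\begin{proof}
Injectivity follows from (K1). Thus $\theta\le1$, and the mean length $\int\theta\,d\HH$ of the routes is finite. If a set of routes of positive measure returned to $F$, starting them at their last visit to $F$ would strictly lower the cost.

Let $\varphi$ be a Borel function on routes, with $|\varphi|\le1$, whose conditional mean given the final point is zero. Then $(1\pm\varphi)P$ are allocation paths with flows $\theta\pm\theta_\varphi$, where $\theta_\varphi(p)=\int_{\{\gamma\ni p\}}\varphi\,dP$. Optimality and the strict concavity of $w^\alpha$ force $\theta_\varphi=0$ $\HH$-almost everywhere. For $g\in C(X)$ and $\psi(\gamma)=\int_\gamma g\,d\HH$, Fubini's theorem gives
\[
\int\varphi\psi\,dP=\int g\,\theta_\varphi\,d\HH=0 .
\]
Since $\varphi$ is arbitrary, $\psi$ agrees almost everywhere with a function of the final point. Letting $g$ run through a countable dense set, we see that the length measure of $\gamma$ is a function of the final point. An injective route is determined by its length measure and its final point.
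\end{proof}

We call $N=\{p\in X\setminus F:\theta(p)>0\}$ the \emph{network}. The next lemma is the single path property \cite[Chapter 7]{bcm} in the present setting.

\begin{lemma}\label{tree}
For every $p\in N$ there is a route $\pi_p$ from $F$ to $p$ with which almost every route through $p$ begins. There is a Borel set $Y\subset\spt\bb$ of full measure such that, for $y\in Y$ and $0<t<L_y$, the point $p=\gamma_y(t)$ belongs to $N$ and $\pi_p=\gamma_y|_{[0,t]}$.
\end{lemma}

\begin{proof}
Cut the routes through $p$ at $p$, and reconnect the heads to the tails independently. Flows and final points are unchanged, so the new allocation path is optimal. By Lemma \ref{unique}, its head is a function of its final point. The head is also independent of the final point, so it is almost surely constant. This defines $\pi_p$.

Call $(\gamma,t)$ bad if the routes beginning with $\gamma|_{[0,t]}$ form a null set. For each $p\notin F$, the routes which reach $p$ at a bad time form a null set. By Fubini's theorem on the rectifiable set carrying $P$, almost every route has a null set of bad times. Every time after a bad time is bad. Hence almost every route has no bad time before its end, which proves the second assertion.
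\end{proof}

We choose $Y$ so that all its routes have the properties in Lemma \ref{unique}. The first assertion of Lemma \ref{tree} shows that if $p'\notin F$ lies on $\pi_p$, then $p'\in N$, the route $\pi_{p'}$ is an initial arc of $\pi_p$, and $\theta(p')\ge\theta(p)$. In particular, two routes $\pi_p$ and $\pi_q$ are disjoint or meet in a common initial arc.

\begin{theorem}\label{maps}
Let $F\subset X$ be nonempty and closed, and let $\bb$ be any demand of finite cost.
\begin{enumerate}
\item An allocation plan is optimal if and only if it equals $\mathbf q_S$ for an optimal assignment map $S$.
\item An allocation path is optimal if and only if it is of the form $P_S$ for an optimal assignment map $S$.
\item The minima of $\Ta$, $\Ea$ and $\Ma$ are attained and coincide.
\end{enumerate}
\end{theorem}

\begin{proof}
For every $S$ of finite cost,
\begin{equation}\label{chain}
\min\Ma\le\inf\Ta\le\Ta(\mathbf q_S)\le\Ma(P_S)\le\Ea(S).
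\end{equation}
Given an optimal $P$, put $S(y)=\gamma_y(0)$. For $y\in Y\setminus F$, the factory $S(y)$ is the initial point of some $\pi_p$, and hence an atom of the initial distribution of $P$. So $S$ is an assignment map after a change on a null set. Let $P_x$ consist of the routes of positive length starting at $x$. By Lemma \ref{tree}, the flows of the $P_x$ are positive on disjoint subsets of $N$. Therefore
\[
\Ma(P)=\sum_x\Ma(P_x)\ge\Ea(S).
\]
With (\ref{chain}), this proves (3) and shows that $S$ and each $P_x$ are optimal, so that $P$ has the form $P_S$. By (K1), an optimal plan is the endpoint distribution of an optimal path, so it has the form $\mathbf q_S$. The converse implications follow from (\ref{chain}) and (3).
\end{proof}

From now on, $S(y)=\gamma_y(0)$ is the assignment map of $P$.

\section{Properties of Optimal Paths via Exchange Analysis}

In this section, we derive estimates which hold for every demand. It is convenient to regard a factory as a point of unlimited flow. So we \emph{redefine} $\theta=\infty$ on $F$, and let $\pi_x$ be the route of length zero at $x\in F$. For $p,q\in N\cup F$, $y\in Y$ and $\sigma,t>0$, we use the following notation.
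\begin{itemize}
\item $p^{\sigma}$ is the point of $\pi_p$ at arc distance $\sigma$ upstream of $p$, and $y_t$ is the point of $\gamma_y$ at arc distance $t$ upstream of $y$. In both cases we stop at the factory if the route is too short. Thus $y_t\in N\cup F$ and $(y_t)^\sigma=y_{t+\sigma}$.
\item $\lambda(p,q)$ is the length of $\pi_p\setminus\pi_q$, which is a terminal arc of $\pi_p$.
\item For $p\in N$, $Y(p)$ is the set of $y\in Y$ whose route begins with $\pi_p$. Thus $\bb(Y(p))=\theta(p)$, and $Y(p)$ grows as $p$ moves upstream.
\end{itemize}

All of our estimates come from the following inequality. For amounts that do not reverse any flow, it is a version of \cite[Proposition 4.2]{xx}.

\begin{proposition}\label{exchange}
For all $p,q\in N\cup F$ and all $u\in\mathbb{R}$,
\begin{equation}\label{cycle}
\int_{\pi_p\setminus\pi_q}\big(|\theta-u|^\alpha-\theta^\alpha\big)\,d\HH
+\int_{\pi_q\setminus\pi_p}\big(|\theta+u|^\alpha-\theta^\alpha\big)\,d\HH
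+|u|^\alpha|p-q|\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Let $I_\gamma$ be the current of integration along $\gamma$. By Lemma \ref{tree}, the current $T=\int I_\gamma\,dP$ has multiplicity $\theta$ on $N$, and it is oriented along $\pi_p$ and $\pi_q$. Put
\[
T'=T+u\big(I_{\pi_q}+I_{[q,p]}-I_{\pi_p}\big).
\]
By subadditivity, the cost of $T'$ is at most $\Ma(P)$ plus the left side of (\ref{cycle}). Outside $F$ we have $\partial T'=\bb$. Hence the path given by (K2) starts in $F$ and delivers $\bb$ outside $F$. Discard its routes ending in $F$, and serve the households in $F$ by routes of length zero. The result is an allocation path, so its cost is at least $\Ma(P)$.
\end{proof}

The first consequence is that an arc of nearly constant flow keeps away from other routes of comparable or larger flow.

\begin{lemma}\label{steady}
Let $p\in N$ and $q\in N\cup F$ satisfy $\theta(q)\ge\theta(p)/2$. If $\sigma\le\lambda(p,q)$ and $\theta(p^\sigma)\le\Lambda\theta(p)$, then
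\[
\sigma\le\frac{8\Lambda^2}{\alpha(1-\alpha)}\,|p-q| .
\]
\end{lemma}

\begin{proof}
Take $u=\theta(p)/2$, and add (\ref{cycle}) for $u$ and $-u$. On both routes $\theta\ge u$, so the binomial series gives
\[
(\theta-u)^\alpha+(\theta+u)^\alpha-2\theta^\alpha\le-\alpha(1-\alpha)\theta^{\alpha-2}u^2 .
\]
Keeping only the arc from $p^\sigma$ to $p$, we obtain $\alpha(1-\alpha)\sigma(2\Lambda u)^{\alpha-2}u^2\le2u^\alpha|p-q|$.
\end{proof}

It follows that small flows can bring only a small total amount into a ball.

\begin{lemma}\label{merge}
There is $C_1=C_1(m,\alpha)$ such that, for all $x\in X$ and $r,M\in(0,\infty)$,
\[
\bb\big(\{y\in Y\cap B(x,r):\theta(y_r)\le M\}\big)\le C_1M .
\]
\end{lemma}

\begin{proof}
Say that a point has class $j\ge0$ if its flow lies in $(2^{-j-1}M,2^{-j}M]$. Let $\sigma_j=r/(2(j+1)^2)$, so that $\sum_j\sigma_j<r$. For $y$ in the set under consideration, the classes of $y_t$ divide $(0,r]$ into intervals. One of them, say that of class $j$, is longer than $\sigma_j$. Thus there is a point $w=y_t\in B(x,2r)$ such that $w$ and $w^{\sigma_j}$ both have class $j$.

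For each $j$, divide $B(x,2r)$ into at most $C(m,\alpha)(j+1)^{2m}$ pieces of diameter less than $\alpha(1-\alpha)\sigma_j/32$. Group the households according to $j$ and the piece containing $w$. Fix a group, and let $w'$ be the point belonging to one of its members. For every member $y$, Lemma \ref{steady} with $\Lambda=2$ forces $\lambda(w,w')<\sigma_j$. Hence $y\in Y(v)$ for the point $v=w^{\sigma_j}$, which lies on $\pi_{w'}$ and has flow at most $2^{-j}M$. The sets $Y(v)$ along $\pi_{w'}$ are nested, so the group has outer measure at most $2^{-j}M$. Finally, $\sum_j(j+1)^{2m}2^{-j}<\infty$.
\end{proof}

We now turn to large exchanges. The critical exponent comes from the following integral.

\begin{lemma}\label{mellin}
Let $0<a<1-\alpha$ and $k_a(v)=(|1-v|^\alpha-1)\,v^{-1-\alpha-a}$. Then $k_a$ is integrable on $(0,\infty)$. Its integral is zero if $a=(1-\alpha)/2$ and negative if $a>(1-\alpha)/2$.
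\end{lemma}

\begin{proof}
Put $\mu=\alpha+a\in(\alpha,1)$, and let $\mathrm B$ be Euler's beta function. Integration by parts on $(0,1)$ and the substitution $v\mapsto1/v$ on $(1,\infty)$ give
\[
\int_0^1k_a=\frac1\mu-\frac\alpha\mu\,\mathrm B(1-\mu,\alpha),\qquad
\int_1^\infty k_a=\mathrm B(a,1+\alpha)-\frac1\mu=\frac\alpha\mu\,\mathrm B(a,\alpha)-\frac1\mu .
\]
The sum is $\frac\alpha\mu\big[\mathrm B(a,\alpha)-\mathrm B(1-\alpha-a,\alpha)\big]$, and $\mathrm B(\cdot,\alpha)$ is strictly decreasing.
\end{proof}

The next proposition is the key estimate. A route can approach a factory, or a much larger flow, only if its own flow decays almost as fast as the power $2/(1-\alpha)$ of the distance.

\begin{proposition}\label{approach}
Let $(1-\alpha)/2<a<1-\alpha$. There is $c=c(\alpha,a)>0$ such that, for $p,q\in N\cup F$ and $s,\sigma>0$ with $|p-q|\le s$,
\begin{equation}\label{growth}
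\theta(p^\sigma)\ge c\min\big\{\theta(q),\ (\sigma/s)^{1/a}\,\theta(p)\big\}.
\end{equation}
\end{proposition}

\begin{proof}
The function $k_a$ is negative on $(0,2)$ and positive on $(2,\infty)$. By Lemma \ref{mellin}, there is therefore $\kappa>0$ with $\int_0^vk_a\le-3\kappa$ for all $v\ge1$. Fix $\eta\in(0,1)$ so small that
\[
\int_0^\eta|k_a|\le\kappa\qquad\text{and}\qquad\frac{\eta^{1-\alpha}}{1-\alpha-a}\le\kappa .
\]
We may assume that $p^\sigma\in N$ and $\theta(p^\sigma)\le\eta\,\theta(q)$. Put
\[
u_0=\eta\,\theta(p),\qquad u_1=\theta(p^\sigma),\qquad u_2=u_1/\eta,\qquad Z=\int_{u_0}^{u_1}u^{-\alpha-a}\,du .
\]
Then $u_2\le\theta(q)$ and $Zu_2^{\alpha-1}\le\kappa u_1^{-a}$. We integrate (\ref{cycle}) against the finite positive measure
\[
\omega=\mathbf 1_{[u_0,u_1]}(u)\,u^{-1-\alpha-a}\,du+\frac{Z}{u_2}\,\delta_{-u_2},
\qquad\text{for which}\quad\int u\,d\omega=0 .
\]

On $\pi_q$ we have $\theta\ge u_2$, so $\theta+u\ge0$ on the support of $\omega$. Concavity gives $(\theta+u)^\alpha-\theta^\alpha\le\alpha\theta^{\alpha-1}u$, and the contribution of $\pi_q\setminus\pi_p$ is nonpositive. On $\pi_p$ upstream of $p^\sigma$ we have $\theta\ge u_1$, so $\theta-u\ge0$, and the contribution is again nonpositive.

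On the arc from $p^\sigma$ to $p$ we have $\theta(p)\le\theta\le u_1<\theta(q)$. In particular, this arc misses $\pi_q$. At each of its points $u_0/\theta\le\eta$ and $u_1/\theta\ge1$, so
\[
\int\big(|\theta-u|^\alpha-\theta^\alpha\big)\,d\omega
\le\theta^{-a}\int_{u_0/\theta}^{u_1/\theta}k_a+Zu_2^{\alpha-1}
\le-2\kappa\theta^{-a}+\kappa u_1^{-a}\le-\kappa u_1^{-a}.
\]
Finally,
\[
\int|u|^\alpha d\omega\le\frac{u_0^{-a}}{a}+\kappa u_1^{-a}\le C(\alpha,a)\,\theta(p)^{-a}.
\]
Altogether $\kappa\sigma\,\theta(p^\sigma)^{-a}\le C(\alpha,a)\,s\,\theta(p)^{-a}$, which proves (\ref{growth}).
\end{proof}

\begin{remark}
Suppose that $y\notin F$ is an atom of demand $n$, served by a factory of production $M$. Taking $p=y$, a nearest factory $q$, and $\sigma\uparrow L_y$ in (\ref{growth}), we get
\[
L_y\le C(\alpha,a)\,(M/n)^{a}\dist(y,F).
\]
In \cite[Theorem 2]{xx} the corresponding factor is of order $(M/n)^{1-\alpha}$. So, without any assumption on the demand, that exponent can be lowered to any number above half its value.
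\end{remark}

\section{Separation of Routes for Doubling Demand}

In this section, we prove the main theorem. Until its statement, $\bb$ is $(A,D)$-doubling with $D(1-\alpha)<2$. This allows us to fix $a=a(\alpha,D)$ with
\[
\frac{1-\alpha}{2}<a<\min\Big\{1-\alpha,\frac1D\Big\}.
\]
The letters $c$ and $C$ denote positive constants which depend only on $m,\alpha,A,D$.

We first show that every route carries a fixed share of the demand around its destination. For a single source and Ahlfors regular demand with $D(1-\alpha)<1$, estimates of this kind go back to \cite{san,bs1}.

\begin{proposition}\label{share}
After a null set is removed from $Y$, we have $\theta(y_t)\ge c\,V(y,t)$ for all $y\in Y$ and $t>0$.
\end{proposition}

\begin{proof}
Put $g_y(t)=\theta(y_t)/V(y,t)\in(0,\infty]$. By Lemma \ref{merge} with $M=V(y,t)/(2C_1)$, there is $y'\in Y\cap B(y,t)$ such that $q=y'_t$ has flow greater than $M$. Since $|y_t-q|\le3t$, Proposition \ref{approach} gives, for $K\ge2$,
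\[
\theta(y_{Kt})\ge c\min\big\{V(y,t),\ K^{1/a}\theta(y_t)\big\}.
\]
We divide by $V(y,Kt)\le AK^DV(y,t)$. As $1/a>D$, we can fix $K$ so large that
\[
g_y(Kt)\ge\min\{c_*,\,2g_y(t)\}
\]
with $c_*=c_*(m,\alpha,A,D)>0$. Consequently, either $g_y(K^{-j})\ge c_*$ for all $j\in\mathbb{Z}$, or $g_y(K^{-j})\to0$ as $j\to\infty$. In the first case, the claim follows from (\ref{doubling}) and the monotonicity of $\theta(y_t)$.

It remains to show that the second case occurs only on a null set. Given $t,\varepsilon>0$, cover $\spt\bb$ by balls $B(z_l,t)$ with $t$-separated centers. For $y\in B(z_l,t)$ we have $V(y,t)\le V(z_l,2t)$. Lemma \ref{merge} and bounded overlap give
\[
\bb(\{y:g_y(t)\le\varepsilon\})\le C_1\varepsilon\sum_lV(z_l,2t)\le C\varepsilon .
\]
By Fatou's lemma, the set where $g_y(K^{-j})\to0$ has measure at most $C\varepsilon$, for every $\varepsilon>0$.
\end{proof}

The next lemma says that the large flows crossing a ball have only boundedly many orders of magnitude.

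\begin{lemma}\label{scales}
Let $p_1,\dots,p_n\in N\cap B(x,r)$ satisfy $\theta(p_1)>V(x,2r)$ and $\theta(p_{j+1})\ge2\theta(p_j)$. Then $n\le C$.
\end{lemma}

\begin{proof}
Fix $j$ and let $R=\sup\{|y-p_j|:y\in Y(p_j)\}$. The set $Y(p_j)$ is not contained in $B(x,2r)$, so $R\ge r$. Choose $y\in Y(p_j)$ with $|y-p_j|>R/2$, and let $w_j$ be the point of $\gamma_y$ at arc distance $r/4$ downstream of $p_j$. More than $R/4$ of the route remains after $w_j$, and $Y(p_j)\subset B(y,3R)$. Proposition \ref{share} and (\ref{doubling}) give
\[
\theta(w_j)\ge c\,V(y,R/4)\ge V(y,3R)/\Lambda\ge\theta(p_j)/\Lambda
\]
with $\Lambda=\Lambda(m,\alpha,A,D)$.

If $j-i>\log_2\Lambda$, then $\theta(w_j)>\theta(p_i)$. The arc from $p_i$ to $w_i$ therefore misses $\pi_{w_j}$, and Lemma \ref{steady} gives $|w_i-w_j|\ge cr$. All the $w_j$ lie in $B(x,2r)$, so $n\le C$.
\end{proof}

We deduce that two large flows can be close only near the place where they part.

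\begin{lemma}\label{heavy}
For each $c_0\in(0,1)$ there is $K=K(c_0,m,\alpha,A,D)\ge1$ with the following property. If $p\in N$, $q\in N\cup F$, $s>0$ and
\[
|p-q|\le s,\qquad\min\{\theta(p),\theta(q)\}\ge c_0V(p,Ks),
\]
then $\lambda(p,q)\le Ks$.
\end{lemma}

\begin{proof}
Let $K_0=33/(\alpha(1-\alpha))$ and $s_j=(1+2K_0)^js$. Starting from $p_0=p$ and $q_0=q$, move both points upstream by setting
\[
p_{j+1}=(p_j)^{K_0s_j},\qquad q_{j+1}=(q_j)^{K_0s_j}.
\]
Then $|p_j-q_j|\le s_j$. Let $n$ be a large integer, $r=s_n$ and $K=2r/s$. During the first $n$ steps each point moves an arc distance less than $r/2$ and stays in $B(p,r)$. Assume that $\lambda(p,q)>2r$. Then $p_j\in N\setminus\pi_q$ and $\lambda(p_j,q_j)>r$ for all $j\le n$.

Consider a step $j<n$. If $\theta(p_j)\le\theta(q_j)$, Lemma \ref{steady} with $\Lambda=2$ gives $\theta(p_{j+1})>2\theta(p_j)$. Suppose instead that $\theta(q_j)<\theta(p_j)$. If $q_{j+1}\notin F\cup\pi_p$, then $\lambda(q_j,p_j)\ge K_0s_j$, and the same lemma gives $2\theta(q_j)<\theta(q_{j+1})<\infty$. If $q_{j+1}\in F\cup\pi_p$, then at every later step $i$ the point $q_i$ is a factory or lies upstream of $p_i$, so that $\theta(p_i)\le\theta(q_i)$. This last case therefore occurs at most once.

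Hence one of the nondecreasing sequences $\theta(p_j)$, $\theta(q_j)$ at least doubles, with finite values, in $(n-1)/2$ or more steps. After $\lceil\log_2(1/c_0)\rceil+1$ of these steps it exceeds $V(p,2r)$. For $n$ large, this contradicts Lemma \ref{scales}.
\end{proof}

The last lemma allows us to replace any route passing near a large flow by a second large flow.

\begin{lemma}\label{upgrade}
For each $\tau\in(0,1)$ there is $\delta=\delta(\tau,\alpha,D)\in(0,\tau/2]$ with the following property. Let $p\in N\cup F$, $R>0$ and $y\in Y$, and let $q\in\gamma_y$ satisfy $|p-q|\le\delta R$. Let $q'$ be the point of $\gamma_y$ at arc distance $\tau R$ upstream of $q$, or the factory of $y$ if the route is too short. Then
\[
\theta(q')\ge c\min\{\theta(p),V(p,R)\},
\]
where $c$ does not depend on $\tau$.
\end{lemma}

\begin{proof}
We may assume $q'\notin F$. The point at arc distance $\delta R$ upstream of $q$ is $y_t$ for some $t\ge\delta R$. Since $B(p,R)\subset B(y,t+R)$, Proposition \ref{share} and (\ref{doubling}) give $\theta(y_t)\ge c\,\delta^DV(p,R)$. Apply Proposition \ref{approach} to the pair $(y_t,p)$, with $s=2\delta R$ and $\sigma=(\tau-\delta)R\ge\tau R/2$. We obtain
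\[
\theta(q')\ge c\min\big\{\theta(p),\ (\tau/\delta)^{1/a}\delta^D\,V(p,R)\big\}.
\]
Since $1/a>D$, we can choose $\delta$ so that $(\tau/\delta)^{1/a}\delta^D\ge1$.
\end{proof}

We can now state the main result. For $y,y'\in Y$, let $t_0(y,y')$ be the length of the longest common initial arc of $\gamma_y$ and $\gamma_{y'}$. We set $t_0(y,y')=0$ if they start at different factories.

\begin{theorem}\label{main}
Let $\alpha\in(0,1)$ and $D(1-\alpha)<2$. There is a constant $C_0=C_0(m,\alpha,A,D)\ge1$ such that the following holds for every nonempty closed set $F\subset X$, every $(A,D)$-doubling demand of finite cost, and every optimal allocation path. For all $y,y'$ in a set $Y$ of full measure,
\begin{align}
L_y&\le C_0\dist(y,F),\label{near}\\
\dist(\gamma_y(t),F)&\ge C_0^{-1}\min\{t,\,L_y-t\}&&(0<t<L_y),\label{offF}\\
\dist(\gamma_y(t),\gamma_{y'})&\ge C_0^{-1}\min\{t-t_0,\,L_y-t\}&&(t_0=t_0(y,y')<t<L_y).\label{apart}
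\end{align}
Conversely, if $D(1-\alpha)\ge2$, there are two factories and an $(A,D)$-doubling demand of finite cost, for some $A$, such that (\ref{near}) fails for every constant $C_0$ and every optimal allocation path.
\end{theorem}

\begin{proof}
If $p=\gamma_y(t)$ and $0<R\le L_y-t$, then $B(p,R)\subset B(y,2(L_y-t))$. Proposition \ref{share} and (\ref{doubling}) give $\theta(p)\ge c\,V(p,R)$. Hence we can fix $c_0\in(0,1)$, independent of $\tau$, such that
\begin{equation}\label{both}
\min\{\theta(p),\theta(q')\}\ge c_0V(p,R)
\end{equation}
whenever Lemma \ref{upgrade} is applied to such $p$ and $R$, or to $p\in F$ and any $R$. Let $K$ be given by Lemma \ref{heavy} for this $c_0$. Put $\tau=1/(4K)$, let $\delta$ be given by Lemma \ref{upgrade}, and set $C_0=1/\delta$.

To prove (\ref{apart}), let $p=\gamma_y(t)$ and $R=\min\{t-t_0,L_y-t\}$. Suppose that some $q\in\gamma_{y'}$ satisfies $|p-q|<\delta R$. Lemma \ref{upgrade} provides $q'\in N\cup F$ satisfying (\ref{both}) and $|p-q'|\le2\tau R$, such that $\pi_{q'}$ is an initial arc of $\gamma_{y'}$. Lemma \ref{heavy} with $s=2\tau R$ gives $\lambda(p,q')\le R/2$. But $\lambda(p,q')\ge t-t_0\ge R$, a contradiction. The same argument proves (\ref{offF}), with $R=\min\{t,L_y-t\}$ and $q'=q\in F$, since then $\lambda(p,q')=t$.

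To prove (\ref{near}), we may assume $y\notin F$. Let $x$ be a factory nearest to $y$, and let $R=|x-y|/\delta$. Apply Lemma \ref{upgrade} with $p=x$ and $q=y$, so that $q'=y_{\tau R}$. If $q'\in F$, then $L_y\le\tau R$. Otherwise $|q'-x|\le2\tau R\le R/2$, and
\[
\theta(q')\ge c_0V(x,R)\ge c_0V(q',R/2).
\]
Lemma \ref{heavy}, applied to $(q',x)$ with $s=2\tau R$, gives $L_y-\tau R=\lambda(q',x)\le R/2$. In both cases $L_y\le R=C_0\dist(y,F)$.

For the converse, it suffices to take $D=2/(1-\alpha)$. After a similarity, $X$ contains the segment from $0$ to the unit vector $e_1$. Let $F=\{0,e_1\}$, and let $\bb$ have linear density $Dt^{D-1}$ at $te_1$, $0\le t\le1$. For $r\le1$, $V(te_1,r)$ is comparable to $r(t+r)^{D-1}$, so $\bb$ is $(A,D)$-doubling for some $A$.

Suppose that the factory at $0$ produces $u\in[0,1]$. Then routes of total mass at least $|t^D-u|$ cross the hyperplane $\{x\cdot e_1=t\}$. By subadditivity and the coarea formula, the cost is at least
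\[
\Phi(u)=\int_0^1|t^D-u|^\alpha\,dt .
\]
Straight routes from $e_1$ have cost $\Phi(0)$. For $u>0$, the substitution $v=ut^{-D}$ and Lemma \ref{mellin} give
\[
\int_0^\infty\big(|t^D-u|^\alpha-t^{D\alpha}\big)\,dt=\frac{u^{\alpha+1/D}}{D}\int_0^\infty k_{1/D}(v)\,dv=0 .
\]
The integrand on the left is negative for $t>1$, so $\Phi(u)>\Phi(0)$. Thus every optimal path leaves the factory at $0$ idle, and households arbitrarily close to it are served from $e_1$.
\end{proof}

Inequality (\ref{near}) says that an optimal assignment map is an approximate nearest factory rule, however small the individual demands are. Inequality (\ref{apart}) turns the disjointness in \cite[Theorem 1]{xx} into a gap: each route is surrounded by a double cone that no route from another factory can enter. By Example \ref{examples}, both hold for lattices of households, uniformly in the mesh and in the factories, whenever $\alpha>1-2/m$. In the plane this is the whole range $0<\alpha<1$.

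\section{Partition of the Domain}

In this section, we assume in addition that $\spt\bb=X$. The demand is still $(A,D)$-doubling with $D(1-\alpha)<2$ and has finite cost. The main example is a density bounded between positive constants, with $\alpha>1-1/m$.

Let $x_1,x_2,\dots$ be the factories with $\bb_{x_i}\ne0$. The \emph{cell} of $x_i$ is $Q_i=\spt\bb_{x_i}$. Let $U_i$ be the set of points of $X\setminus F$ which have a neighborhood where $S=x_i$ almost everywhere. This set is relatively open in $X$, it is contained in $Q_i$, and it meets no other cell. The \emph{interface} $\Sigma$ is the set of points of $X\setminus F$ that belong to at least two cells.

\subsection{Cells in Any Dimension}

Recall that an open set $\Omega$ is a \emph{John domain} with constant $J$ if there is a point $z\in\Omega$ such that every $y\in\Omega$ can be joined to $z$ by a $1$-Lipschitz curve $\zeta$ in $\Omega$, with $\zeta(0)=y$ and $\dist(\zeta(t),\partial\Omega)\ge t/J$.

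\begin{theorem}\label{cells}
Let $C_0$ be the constant of Theorem \ref{main}.
\begin{enumerate}
\item For every $y\in Q_i$ there is a $1$-Lipschitz curve $\xi:[0,L]\to X$ from $x_i$ to $y$ such that
\begin{equation}\label{cigar}
L\le C_0\dist(y,F),\qquad X\cap B\big(\xi(t),C_0^{-1}\min\{t,L-t\}\big)\subset U_i\quad(0<t<L).
\end{equation}
In particular, $U_i\cup\{x_i\}$ is connected and its closure is $Q_i$.
\item A ball of radius $r$ meets at most $C$ cells of diameter at least $r$. The set $X\setminus F$ is the disjoint union of $\Sigma$ and the sets $U_i$, and $\bb(\Sigma)=0$.
\item Suppose that $F$ has at least two points. Every isolated point of $F$ is one of the $x_i$. For such a point, with $d_i=\dist(x_i,F\setminus\{x_i\})$, the set $\Omega_i=(U_i\cup\{x_i\})\setminus\partial X$ is a John domain. Its constant depends only on $C_0$, $X$ and an upper bound for $\diam(Q_i)/d_i$.
\end{enumerate}
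\end{theorem}

\begin{proof}
(1) If $y\in Y\setminus F$ and $S(y)=x_i$, take $\xi=\gamma_y$. By (\ref{offF}) and (\ref{apart}), the ball in (\ref{cigar}) contains no factory and no point of $Y$ assigned to another factory. Every point of $Q_i$ is a limit of such households, and (\ref{cigar}) passes to the limit by the Arzel\`a--Ascoli theorem.

(2) We claim that for $y\in Q_i$ and $0<r\le\diam Q_i$ there is $z\in X$ with
\begin{equation}\label{cork}
|z-y|\le r/2,\qquad X\cap B\big(z,r/(8C_0)\big)\subset U_i .
\end{equation}
If the curve to $y$ has $L\ge r/4$, take $z=\xi(L-r/8)$. Otherwise $|y-x_i|<r/4$, and we take $z=\xi(r/8)$ on a curve leading to a point of $Q_i$ at distance at least $r/2$ from $x_i$.

The points $z$ belonging to different cells are $r/(8C_0)$-separated, which bounds the number of cells. A cell contains its factory, so a cell meeting $B(x,\frac12\dist(x,F))$ has diameter at least $\frac12\dist(x,F)$. The cells are therefore locally finite in $X\setminus F$. Their union is relatively closed and of full measure in this set, so it covers it. A point of $X\setminus F$ which belongs only to $Q_i$ lies in $U_i$. Finally, (\ref{cork}) and (\ref{doubling}) show that $\Sigma$ contains no point at which it has $\bb$-density one. Hence $\bb(\Sigma)=0$.

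(3) Let $x$ be a factory at distance $d>0$ from the others, and put $d'=d/(C_0+1)$. If $y\in Y\cap B(x,d')$, then (\ref{near}) gives $|S(y)-x|<d$, so $S(y)=x$. Thus $x=x_i$ for some $i$, the set $X\cap B(x_i,d')$ lies in $U_i\cup\{x_i\}$, and $\Omega_i$ is open.

Let $W=X\setminus(U_i\cup\{x_i\})$ and $T=C_0\diam Q_i$. For $y\in Q_i$, put $\zeta_0(t)=\xi(\max\{L-t,0\})$ on $[0,T]$. The distance from $\zeta_0(t)$ to $W$ is at least $d'/2$ if $L-t\le d'/2$, and at least $\min\{t,d'/2\}/C_0$ otherwise. So it is at least $c_1t$, where $c_1>0$ depends only on $C_0$ and an upper bound for $\diam(Q_i)/d$. To keep away from $\partial X$, fix a ball $B(z_0,r_0)\subset X$ and set
\[
\zeta(t)=\zeta_0(t)+c_2t\,(z_0-\zeta_0(t)),\qquad c_2=\frac{\min\{c_1/2,\,1/C_0\}}{\diam X}.
\]
This curve is $2$-Lipschitz and starts at $y$, and its final point does not depend on $y$. Its distance to $W$ is at least $c_1t/2$. By convexity, its distance to $\partial X$ is at least $c_2r_0t$. Halving its speed completes the proof.
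\end{proof}

\begin{remark}
Suppose that $\bb$ has a density bounded between positive constants, that $\alpha>1-1/m$, and that the locations of $k\ge2$ factories in $X$ are also optimized. By \cite[Theorem 1.2]{pp}, every point of $X$ is within $C'k^{-1/m}$ of a factory and the factories are $c'k^{-1/m}$-separated, with $c',C'$ independent of $k$. By (\ref{cigar}), the ratios $\diam(Q_i)/d_i$ are then bounded. So the cells of this optimal location problem are John domains with a constant independent of $k$.
\end{remark}

\subsection{Interfaces in the Plane}

Now let $m=2$ and $F=\{x_1,\dots,x_k\}$ with $k\ge2$. We call $\Omega_1,\dots,\Omega_k$, together with the complement $\Omega_0$ of $X$ in the Riemann sphere, the \emph{faces}. A \emph{junction} is a point in the closures of at least three faces.

We use two classical facts. A simply connected John domain on the sphere has a locally connected boundary \cite{nv}. A conformal map from the disc onto a domain with locally connected boundary extends continuously to the closed disc \cite[Theorem 2.1]{pom}.

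\begin{theorem}\label{plane}
There are at most $2k-2$ junctions, and $\Gamma=\Sigma\cup\partial X$ is a finite graph. More precisely, removing the junctions from $\Gamma$ leaves finitely many components, called edges, each of which is a Jordan curve or an open arc ending at junctions. If $e\subset\Sigma$ is an edge and $e'\subset e$ is an arc with endpoints $x$ and $y$, then
\begin{equation}\label{ahlfors}
\min\{\diam e',\ \diam(e\setminus e')\}\le6C_0^2\,|x-y| .
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{cells}, the faces are disjoint connected open sets, $\overline{\Omega_i}=Q_i$ for $i\ge1$, and $\Gamma$ is the complement of their union. Each point of $\Gamma$ is in the closures of at least two faces. Each boundary point of a face is accessible from that face, by the curves $\zeta$ above or, for $\Omega_0$, by convexity.

Take any $n\ge1$ junctions. Inside each face, connect those on its boundary by a tree, and contract the part of the tree inside the face to a star. We get a simple planar bipartite graph with at most $k+1+n$ vertices and at least $3n$ edges. Euler's formula gives $3n\le2(k+1+n)-4$, so $n\le2k-2$.

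Next fix a face $\Omega$. Each component $H$ of its complement contains another face, so there are finitely many such components. The complement $G$ of $H$ is simply connected and agrees with $\Omega$ near $\partial G$. Hence $G$ is a John domain, or the Jordan domain $\Omega_0$. In either case a conformal map $f$ of the disc onto $G$ extends continuously to the circle.

Suppose that $x\in\partial G$ has $n\ge2$ distinct preimages. The images of the corresponding radii join $f(0)$ to $x$ and divide the sphere into $n$ regions. Since $f$ is not constant on any arc of the circle, each region contains points of $\partial G$ arbitrarily close to $x$. Every such point is in the closure of a face contained in $H$, and that face lies in the same region because it avoids the images of the radii. As there are finitely many faces, $x$ is in the closures of at least $n$ faces other than $\Omega$. So $x$ is a junction and $n\le k$.

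It follows that $\partial\Omega$ without its junctions has finitely many components, each a Jordan curve or an open arc ending at junctions. Each point of such a component $e$ lies in the closure of exactly one other face $\Omega'$, which is constant along $e$ by connectedness. Thus $e$ is contained in a component belonging to $\Omega'$, and by symmetry it equals that component. This proves that $\Gamma$ is a finite graph with the stated edges.

Finally, let $e\subset\Sigma$ be an edge. By the Schoenflies theorem it has locally two sides, and these lie in two different faces $\Omega_i,\Omega_j$ with $i,j\ge1$. Given distinct $v,v'\in e$, take the four curves (\ref{cigar}) from $x_i$ and $x_j$ to $v$ and $v'$. They contain a Jordan curve $J(v,v')$ made of an arc through $U_i\cup\{x_i\}$ and an arc through $U_j\cup\{x_j\}$. This curve meets $e$ only at $v$ and $v'$, and crosses it at both points.

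Put $d=|x-y|$ and suppose that (\ref{ahlfors}) fails. Then there are $w\in e'$ and $w'\in e\setminus e'$, both at distance greater than $3C_0^2d$ from $x$. The arc $e'$ crosses $J(w,w')$ exactly once, so this curve separates $x$ from $y$. The segment $[x,y]$ therefore contains a point $\xi(t)$ of one of the four curves leading to $w$ or $w'$. Since $x\in\Sigma$, (\ref{cigar}) gives $\min\{t,L-t\}\le C_0d$. But $L-t>3C_0^2d-d\ge C_0d$, so $t\le C_0d$.

Hence $x$ and $y$ are both within $(C_0+1)d$ of $F$. By the length bound in (\ref{cigar}), the curve $J(x,y)$ lies in the closed disc of center $x$ and radius $d+C_0(C_0+1)d\le3C_0^2d$. It separates $w$ from $w'$, since an arc of $e$ joining them crosses it exactly once. This is impossible, as both points lie outside that disc.
\end{proof}

Inequality (\ref{ahlfors}) is the condition of Ahlfors \cite{ahlfors}. It says that a closed edge is a quasicircle, and that every subarc of an edge with at most half its diameter is a quasi-arc. The constant depends only on $\alpha$, $A$ and $D$, and not on the number or the positions of the factories.

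\section{Conclusion}

This paper shows that the partition produced by a ramified optimal allocation keeps much of the geometry of a Voronoi diagram. Households are served from nearly the closest distance, different routes stay apart, and a demand that fills the domain is divided into connected cells without thin tentacles. For doubling demand, the exact range of the main theorem is $D(1-\alpha)<2$. At the threshold, economies of scale can make a factory lose even its nearest customers.

Some questions are not addressed here. Our counterexample has a density that vanishes at a factory, so it does not decide whether Theorem \ref{main} holds for lattices when $m\ge3$ and $\alpha\le1-2/m$. The Steiner case $\alpha=0$, which \cite{xx} allows, lies outside our arguments. It would also be interesting to know whether the separation of routes persists when factories have limited capacities.

\end{document}
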